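\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\qed{\hfill\ensuremath{\Box}}

\begin{document}

\title{A universal feedback for the bioremediation\\ of pump-driven water resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly polluted water resource is treated by a side bioreactor, which works at quasi-steady state with an increasing concave growth law. The concentration has to be brought below a threshold everywhere, as fast as possible. We consider any resource whose internal flows are proportional to the pumping rate, whatever its geometry or number of compartments. We prove that one feedback is optimal up to an absolute factor for all these resources and all thresholds: pump at half the washout rate associated with the highest concentration in the resource. Its treatment time is at most $9/2$ times the minimal time, and at most $4$ times for linear and Monod kinetics. No threshold-independent function of the highest concentration can guarantee less than $4$. Bounded relative errors on the kinetics or the measurement only change the factor. When the resource has currents of its own, no such factor exists in general, and we bound the treatment time by the age of the water instead.
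\end{abstract}

\section{Introduction}

A lake or an aquifer can be cleaned without being drained or seeded with micro-organisms. Its water is circulated through a small bioreactor, and the biomass is removed before the water is returned. The operator chooses the flow rate $Q$, knowing that a faster flow is less well purified.

The minimal-time problem for this device was posed by Gajardo, Harmand, Ram\'irez and Rapaport \cite{GHRR}. They solved it for a perfectly mixed resource and for two compartments in series. The two answers differ: the optimal flow rate decreases in the first case and is not monotone in the second. Exact syntheses were later obtained for an active zone coupled by diffusion to a dead zone \cite{GRRR}, and for two patches with two pumps \cite{RRR}. For realistic geometries, feedbacks derived from such small models have been tested on hydrodynamic simulations; see \cite{BRR} and the survey \cite{survey}.

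A real resource is not made of two known compartments. One would like a strategy that does not depend on the spatial model, together with a bound on the time lost by using it. To our knowledge, the only such results concern models with two zones \cite{GHRR,GRRR,RRR}. In this paper we study the feedback
\begin{equation}\label{fb}
Q=\tfrac12\,V_r\,\mu(M),
\end{equation}
where $V_r$ is the volume of the reactor, $\mu$ is the growth function, and $M$ is the current maximum of the concentration over the resource. It involves neither the volume of the resource, nor its geometry, nor the threshold. For the reduced model recalled below and a uniform initial pollution, we prove the following.
\begin{itemize}
\item[-] Suppose that the internal flows are proportional to $Q$, as in \cite{GHRR}. Then the treatment time of \eqref{fb} is at most $9/2$ times that of the best control designed with full knowledge of the resource. The factor is $4$ for linear and Monod laws (Theorem \ref{main}).
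\item[-] With natural currents and diffusion allowed, the treatment time is bounded explicitly in terms of one number, the largest mean age of the water (Theorem \ref{age}).
\item[-] The factor $4$ cannot be lowered by any threshold-independent function of $M$. No uniform factor holds for the homogeneous feedback of \cite{GHRR} applied to $M$, nor for strategies that measure only the intake water (Propositions \ref{four} and \ref{others}).
\end{itemize}

We use some classical ideas: residence-time distributions \cite{Danckwerts}, the pumped volume as a clock for variable flows \cite{Niemi}, and the age of water \cite{DCD}. Comparing a rule with a fully informed optimum is the point of view of competitive analysis, and our lower bound $4$ reduces to the known one for online bidding \cite{CKNY}. The new step is the upper bound. Its proof does not compute any optimal control. It turns an arbitrary successful control into a family of convex barriers for the feedback.

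As in \cite{GHRR}, the reactor is a chemostat with inlet concentration $S_{in}$:
\[
\dot S_r=-\mu(S_r)X_r+\frac{Q}{V_r}(S_{in}-S_r),\qquad
\dot X_r=\mu(S_r)X_r-\frac{Q}{V_r}X_r .
\]

\noindent{\bf Assumption A1.} The function $\mu$ is $C^1$, concave and strictly increasing on $\R_+$, with $\mu(0)=0$.

\medskip
The main examples are linear laws and the Monod law $\mu(s)=\mu_{\max}s/(K+s)$. The volume $V$ of the resource is much larger than $V_r$. We therefore work throughout with the quasi-steady-state model of \cite{GHRR}, in which the output concentration is given by $\mu(S_r)=Q/V_r$. The flow rate must not exceed the washout rate $V_r\mu(S_{in})$ (see \cite{SW}).

\medskip
\noindent{\bf Problem:} Starting from the uniform concentration $S_0$, reach the target $M\le\eps$ as early as possible, where $0<\eps<S_0$. Section 2 describes the resources. Section 3 proves the main theorem, and Section 4 deals with natural currents. Section 5 examines other strategies, and Section 6 draws practical conclusions.

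\section{Consideration of an arbitrary spatial structure}

We use the pumped volume $w=\int_0^tQ$ as the independent variable, and the output concentration $u(w)=S_r$ as the control. Set $c=1/\mu$, which is decreasing and convex. A \emph{control} is a Borel map $u:\R_+\to(0,S_0]$ for which the elapsed time
\[
t(w)=\frac1{V_r}\int_0^w c(u(w'))\,dw'
\]
is finite for all $w$. The map $t$ is an increasing homeomorphism of $\R_+$.

Let $\Omega$ be the set of points, or compartments, of the resource. Denote by $S(x,w)$ the concentration at $x\in\Omega$, and put
\[
M(w)=\sup_{x\in\Omega}S(x,w),\qquad T(u)=\inf\{t(w):M(w)\le\eps\}.
\]
A control is \emph{admissible} if $u(w)\le S_{in}(w)$ for all $w$, where the intake concentration $S_{in}(w)$ is some average of $S(\cdot,w)$. The minimal time $T^\star$ is the infimum of $T(u)$ over admissible controls.

To describe transport, follow a water particle backwards from $x$. Let $X_a$ be its position when the pumped volume was smaller by $a$. Let $A$ be its \emph{age}, that is, the volume pumped since it left the reactor.

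\medskip
\noindent{\bf Assumption A2 (pump-driven resource).} There is a homogeneous Markov process $(X_a)$ on $\Omega$, with lifetime $A\in(0,\infty)$ and law independent of the control, such that
\[
S(x,w)=\E_x[u(w-A);A\le w]+\E_x[S(X_w,0);A>w].
\]

This assumption covers the following models.
\begin{itemize}
\item[-] \emph{Networks.} Let
\[
V_i\dot S_i=Q\Big(\sum_j q_{ji}(S_j-S_i)+q_{0i}(S_r-S_i)\Big),\qquad i=1,\dots,N,
\]
with $q_{ji},q_{0i}\ge0$, and suppose that treated water can reach every compartment. Then $X$ jumps from $i$ to $j$ at rate $q_{ji}/V_i$ and is killed at rate $q_{0i}/V_i$. Recirculations and short circuits are allowed. Both models of \cite{GHRR} are of this form.
\item[-] \emph{Advection and dispersion.} Let $\partial_tS=Q\,(\mathrm{div}(D\nabla S)-{\bf q}\cdot\nabla S)$ in a smooth bounded domain, with smooth coefficients and $D$ positive definite. Impose the Danckwerts condition where the water returns, and no dispersive flux elsewhere. This describes a Darcy flow with mechanical dispersion, and A2 is the Feynman--Kac formula.
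\item[-] \emph{Plug flow.} Here $\Omega=(0,V]$, and $A=x$ under $\P_x$.
\end{itemize}

Since the initial state is uniform, we set $u=M=S_0$ on $(-\infty,0)$. Then
\begin{equation}\label{rep}
S(x,w)=\E_x\,u(w-A).
\end{equation}
For a bounded Borel function $\varphi$ and $b\ge0$, the Markov property gives
\begin{equation}\label{markov}
\E_x[\varphi(A-b);A>b]\le \P_x(A>b)\,\sup_{x'\in\Omega}\E_{x'}\varphi(A).
\end{equation}
The choice $\varphi(a)=u(w-b-a)$ yields
\begin{equation}\label{stop}
S(x,w)\le \E_x[u(w-A);A\le b]+M(w-b)\,\P_x(A>b),\qquad b\ge0 .
\end{equation}

\begin{lemma}\label{basic}
Under Assumptions A1 and A2, the following properties hold.\\
a. If $\mu(u)\le\mu(M)/2$ on $\R_+$, then $u\le M/2$ on $\R_+$ and $M$ is non-increasing.\\
b. Every non-increasing control is admissible.\\
c. There exists a control satisfying \eqref{fb}. Every such control is non-increasing, hence admissible.
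\end{lemma}

{\em Proof.}
a. Concavity gives $\mu(M/2)\ge\mu(M)/2$, so $u\le M/2$. Let $0\le w_0<w_1$ and $\bar M=\sup_{[w_0,w_1]}M$. For $w\in[w_0,w_1]$, inequality \eqref{stop} with $b=w-w_0$ gives $M(w)\le\max(\bar M/2,M(w_0))$. Hence $\bar M\le M(w_0)$.

b. By \eqref{rep}, $S(x,w)\ge u(w)$ for all $x$.

c. Put $\rho(s)=\mu^{-1}(\mu(s)/2)$. Define functions $u_n$, equal to $S_0$ on $(-\infty,0)$, by
\[
u_0(w)=0,\qquad u_{n+1}(w)=\rho\Big(\sup_x\E_xu_n(w-A)\Big),\qquad w\ge0 .
\]
They are non-increasing in $w$, non-decreasing in $n$, and bounded by $S_0$. By monotone convergence their limit satisfies $u=\rho(M)$ on $\R_+$, which is \eqref{fb}. Choose $x$ and $\delta>0$ with $p=\P_x(A>\delta)>0$. Then $u(w)\ge\rho(p\,u(w-\delta))$, so $u$ is positive and is a control. The last assertion follows from a and b.\qed

\section{The pump-driven case}

\begin{theorem}\label{main}
Assume A1 and A2, with a uniform initial concentration $S_0$. Let $\theta\in(0,1/2]$, and let $u$ be a control whose flow rate satisfies at all times
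\begin{equation}\label{band}
\theta\,V_r\,\mu(M)\le Q\le\tfrac12\,V_r\,\mu(M).
\end{equation}
Then, for every $\eps\in(0,S_0)$,
\[
T(u)\le\frac{C}{2\theta}\,T^\star,
\]
where $C=4$ if $\mu$ is a linear or Monod law, and $C=9/2$ otherwise. In particular, the feedback \eqref{fb} satisfies $T(u)\le C\,T^\star$.
\end{theorem}

For the proof, fix a control $u$ satisfying \eqref{band}; the letters $S$ and $M$ refer to it. Fix also any control $u^*$, admissible or not, whose trajectory is in the target at some pumped volume $W$. Put $\tau=\int_0^Wc(u^*)$. We shall show that, for $w\ge0$,
\begin{equation}\label{goal}
M(w)>\eps\quad\Longrightarrow\quad\int_0^wc(M)\le\frac C2\,\tau .
\end{equation}
Since $c(u)\le c(M)/\theta$, this gives $V_rT(u)\le C\tau/(2\theta)$. The theorem follows by taking the infimum over $u^*$ and $W$.

\subsection{Barriers built from a competing control}

Let $v(a)=u^*(W-a)$ for $a\ge0$. Thus $v=S_0$ on $(W,\infty)$, and $\E_xv(A)\le\eps$ for all $x$. Let $\bar v$ be the non-decreasing rearrangement of $v$ on $(0,W)$, extended by $S_0$. For $L\in(0,\infty]$, define
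\[
\Psi_L(a)=\int_{\max(a-L,0)}^a(v-\eps),\qquad \Phi(a)=\int_0^a(\bar v-\eps).
\]

\begin{lemma}\label{average}
For all $x$ and $L$, one has $\E_xA<\infty$, $\E_x\Psi_L(A)\le0$ and $\E_x\Phi(A)\le0$.
\end{lemma}

{\em Proof.}
From $\E_xv(A)\le\eps$ we get $\P_x(A>W)\le\eps/S_0$. By \eqref{markov}, $\P_x(A>nW)\le(\eps/S_0)^n$, so $A$ is integrable. Next, \eqref{markov} with $\varphi=v-\eps$ gives $\E_x[v(A-b)-\eps;A>b]\le0$. Integrating over $b\in(0,L)$ yields $\E_x\Psi_L(A)\le0$. Finally, $\Phi\le\Psi_\infty$ by rearrangement.\qed

\medskip
The function $\Phi$ is convex, vanishes at $0$, and has slope $S_0-\eps>0$ beyond $W$. Let $a_0$ be its largest zero, which is positive by Lemma \ref{average}. Then $\Phi\le0$ on $[0,a_0]$, and $\bar v>\eps$ on $(a_0,\infty)$. Put
\[
a_1=\min(a_0,W),\qquad a_2=\max(a_0,W),\qquad
\ell=\mu(\eps)\int_0^{a_1}c(\bar v),\qquad R=\frac{\mu(S_0)}{\mu(\eps)}>1 .
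\]
Rearrangement preserves the cost, so
\begin{equation}\label{split}
\tau=\ell\,c(\eps)+\int_{a_0}^{a_2}c(\bar v).
\end{equation}
We call \emph{exceptional} the case where both $W<a_0$ and $R<2$, and \emph{regular} any other case.

\begin{lemma}\label{dip}
One has $a_1\le\ell$. For $b\in[0,\ell]$ and $y=b/\ell$, the number $g(b)=\eps+\Phi(b)/\ell$ is positive. Either
\begin{equation}\label{first}
\mu(g(b))\ge(1-y+y^2)\,\mu(\eps),
\end{equation}
or the case is exceptional and $\mu(g(b))\ge\mu(S_0)/2$. In the regular case, $a_0\le\ell$.
\end{lemma}

{\em Proof.}
The mean of $\bar v$ on $(0,a_1)$ is at most $\eps$, so Jensen's inequality for $c$ gives $a_1\le\ell$. We have $g(b)=(1-y)\eps+\ell^{-1}\int_0^b\bar v>0$, and by concavity
\[
\mu(g(b))\ge(1-y)\mu(\eps)+\frac1\ell\int_0^b\mu(\bar v).
\]
If $b\le a_1$, the Cauchy--Schwarz inequality gives $\int_0^b\mu(\bar v)\ge b^2\mu(\eps)/\ell$, and \eqref{first} follows. If $b\ge a_0$, then $g(b)\ge\eps$ and \eqref{first} is clear.

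There remains $W<b<a_0$. With $r=W/\ell$, the same estimate on $(0,W)$ gives
\[
\mu(g(b))/\mu(\eps)\ge1-y+r^2+(y-r)R .
\]
If $R\ge2y$, the right-hand side is at least $1-y+y^2+(y-r)^2$. If $R<2y$, the case is exceptional, and the right-hand side is at least
\[
1+y(R-1)-\frac{R^2}4\ge1-\frac R2+\frac{R^2}4\ge\frac R2 .
\]

Consider finally the regular case. If $a_0\le W$, then $a_0=a_1\le\ell$. Otherwise $W=a_1\le\ell$, and \eqref{first} at $b=\ell$ gives $\Phi(\ell)\ge0$. Since $\Phi$ is strictly increasing on $[W,\infty)$, we again get $a_0\le\ell$.\qed

\subsection{The regular case}

For $s\ge\eps$, define the barrier
\[
H_s(a)=s+\frac{k_s}{\ell}\,\Phi(a),
\]
where $k_s=s/\eps$ for linear and Monod laws, and $k_s=1$ otherwise. It is convex and tends to $+\infty$. It satisfies $H_s(0)=H_s(a_0)=s$, and $\E_xH_s(A)\le s$ for all $x$.

Inequality \eqref{first} carries over to every level $s\ge\eps$:
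\begin{equation}\label{level}
\mu(H_s(b))\ge(1-y+y^2)\,\mu(s),\qquad 0\le b\le\ell,\quad y=b/\ell .
\end{equation}
This is clear if $\Phi(b)\ge0$. If $\Phi(b)<0$, it suffices to see that $\mu(H_s(b))/\mu(s)$ is non-decreasing in $s$. For $k_s=1$, this follows from the concavity of $\ln\mu$. For $k_s=s/\eps$, we have $H_s(b)=\lambda s$ with $\lambda=g(b)/\eps\in(0,1)$. The ratio is then $\lambda$ for a linear law, and $\lambda(K+s)/(K+\lambda s)$ for the Monod law.

From \eqref{level} and $a_0\le\ell$ we get $\mu(H_s(b))\ge\frac34\mu(s)$ for all $b\ge0$. Since $(2-y)(1-y+y^2)=1+(1-y)^3\ge1$, we also get
\begin{equation}\label{short}
b\,c(s)\le\ell\,\big(2c(s)-c(H_s(b))\big),\qquad0\le b\le\ell .
\end{equation}

\begin{lemma}\label{back}
Let $w\ge0$ and $M(w)>s\ge\eps$. There exists $b\ge0$ such that
\[
u(w-b)>H_s(b),\qquad\text{and}\qquad M(w-a)>\max(s,H_s(a))\quad\text{for }0\le a<b .
\]
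\end{lemma}

{\em Proof.}
Let $B=\inf\{a\ge0:M(w-a)\le H_s(a)\}$, which is finite. The map $a\mapsto M(w-a)$ is non-decreasing and $H_s$ is continuous, so $H_s(B)\ge M(w-B)>s=H_s(0)$. By convexity, $H_s$ is increasing on $[B,\infty)$.

Suppose that $u(w-a)\le H_s(a)$ for all $a\in[0,B]$. Then \eqref{stop} with $b=B$ gives $S(x,w)\le\E_xH_s(A)\le s$ for all $x$, which contradicts $M(w)>s$. So the first inequality holds for some $b\in[0,B]$. The second follows from the definition of $B$ and the monotonicity of $M$.\qed

\medskip
Let $M(w)>\eps$. We apply Lemma \ref{back} repeatedly, starting from $w_0=w$ and $s_0=\eps$. Given $w_j\ge0$ with $M(w_j)>s_j$, let $b_j$ be provided by the lemma, and write
\[
H_j=H_{s_j},\qquad h_j=H_j(b_j)<S_0 .
\]
If $b_j>w_j$, we stop and set $n=j$. Otherwise we put $w_{j+1}=w_j-b_j$. By \eqref{band}, $\mu(M(w_{j+1}))\ge2\mu(u(w_{j+1}))>2\mu(h_j)$. So we can define $s_{j+1}<M(w_{j+1})$ by
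\begin{equation}\label{double}
\mu(s_{j+1})=2\mu(h_j).
\end{equation}
Since $\mu(s_{j+1})\ge\frac32\mu(s_j)$ and $s_{j+1}<S_0$, the construction stops. The intervals $[w_j-b_j,w_j]$ cover $[0,w]$, and therefore
\[
\int_0^wc(M)\le\sum_{j=0}^nI_j,\qquad I_j=\int_0^{b_j}c\big(\max(s_j,H_j(a))\big)\,da .
\]

For almost every $a>a_0$, put
\begin{equation}\label{ej}
e_j(a)=c(H_j(a))+\ell\,\frac{d}{da}c(H_j(a))
=c(H_j(a))-k_{s_j}(\bar v(a)-\eps)\,\frac{\mu'(H_j(a))}{\mu(H_j(a))^2}.
\end{equation}
Then
\[
I_j\le\ell\big(2c(s_j)-c(h_j)\big)+\int_{a_0}^{\max(a_0,b_j)}e_j .
\]
Indeed, for $b_j\le a_0$ this is \eqref{short}. For $b_j>a_0$, it follows from $a_0\le\ell$ and the identity
\[
I_j=a_0c(s_j)+\ell\big(c(s_j)-c(h_j)\big)+\int_{a_0}^{b_j}e_j .
\]
By \eqref{double}, $c(h_j)=2c(s_{j+1})$ for $j<n$, so the sum telescopes. With $J(a)=\{j:b_j>a\}$, we obtain
\begin{equation}\label{sum}
\int_0^wc(M)\le2\ell\,c(\eps)-\ell\,c(h_n)+\int_{a_0}^\infty\Delta(a)\,da,
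\qquad\Delta(a)=\sum_{j\in J(a)}e_j(a).
\end{equation}
The next lemma bounds $\Delta$ independently of the number of steps.

\begin{lemma}\label{key}
For almost every $a>a_0$, one has $\Delta(a)\le\frac C2\,c(\bar v(a))$. Moreover, $\int_{a_2}^\infty\Delta\le\ell\,c(h_n)$.
\end{lemma}

{\em Proof.}
Fix $a>a_0$ and omit it from the notation. On $[a_0,\infty)$, each $H_j$ is increasing and at least $s_j$. So, for $i<j$ in $J(a)$,
\begin{equation}\label{geom}
\mu(H_j)\ge\mu(s_{i+1})=2\mu(h_i)\ge2\mu(H_i).
\end{equation}
We have $k_{s_j}\ge1$, $\bar v>\eps$ and $H_j\ge\eps$. Concavity then gives
\[
k_{s_j}(\bar v-\eps)\mu'(H_j)\ge\max\big(0,\mu(\bar v)-\mu(H_j)\big).
\]
With $z_j=\mu(\bar v)/\mu(H_j)$, it follows that
\begin{equation}\label{ez}
e_j\le c(\bar v)\,z_j\min(1,2-z_j).
\end{equation}

\emph{General law.} The terms with $z_j\ge2$ are non-positive. If there are other terms, let $z<2$ be the largest of their $z_j$. By \eqref{geom}, the smaller $z_j$ add up to at most $z$. Hence
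\[
\Delta/c(\bar v)\le z\min(1,2-z)+z\le3z-z^2\le9/4 .
\]

\emph{Linear and Monod laws.} Choose units in which $c(s)=1/s$, respectively $c(s)=1+1/s$. Here $H_j=\eta s_j$, where $\eta=1+\Phi(a)/(\eps\ell)\ge1$. Put $p_j=1/H_j$ and $\xi=(\bar v-\eps)/(\eps\eta)>0$. Since $p_j\le1/(\eps\eta)$,
\begin{equation}\label{pv}
\frac{p_j}{1+\xi}\le\frac1{\eps\eta+\bar v-\eps}\le\frac1{\bar v}.
\end{equation}
We may assume that $J(a)$ is not empty, and we relabel it $0,\dots,m$ in increasing order.

For a linear law, $e_j=(1-\xi)p_j$, and \eqref{geom} reads $p_j\le p_{j-1}/2$. Since $1-\xi\le1/(1+\xi)$, we get $\Delta\le2p_0/(1+\xi)\le2c(\bar v)$.

For the Monod law, $e_j=1+(1-\xi)p_j$, and \eqref{geom} reads $1+2p_j\le p_{j-1}$. By \eqref{pv}, it suffices to prove that every such positive sequence satisfies
\[
\sum_{j=0}^m\big(1+(1-\xi)p_j\big)\le2+\frac{2p_0}{1+\xi}.
\]
We argue by induction on $m$. Suppose first that $\xi p_0\le1$. For $j\ge1$, the $j$-th term is at most $1+p_j\le p_{j-1}-p_j$. So the sum is at most
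\[
1+(2-\xi)p_0\le2+2(1-\xi)p_0\le2+\frac{2p_0}{1+\xi}.
\]
Suppose now that $\xi p_0>1$. Then the first term is at most $(1+p_0)/(1+\xi)$. The other terms add up to at most $2+(p_0-1)/(1+\xi)$, trivially if $m=0$ and by induction otherwise. Adding the two bounds proves the claim.

\emph{Ages beyond $a_2$.} We return to the original labels. For $a>a_2$ we have $\bar v=S_0$. If $j\in J(a)$ and $j<n$, then $2\mu(H_j(a))\le\mu(s_{j+1})<\mu(S_0)$, so $e_j(a)\le0$ by \eqref{ez}. Only $e_n$ has to be considered, and only when $b_n>a_2$. On $[a_2,b_n]$, the function $H_n$ stays between $\eps$ and $S_0$ and has slope at least $(S_0-\eps)/\ell$. Thus $b_n-a_2\le\ell$, and \eqref{ej} gives
\[
\int_{a_2}^{b_n}e_n\le(b_n-a_2-\ell)\,c(H_n(a_2))+\ell\,c(h_n)\le\ell\,c(h_n).
\]
\qed

\medskip
Combining \eqref{sum}, Lemma \ref{key} and \eqref{split}, we obtain
\[
\int_0^wc(M)\le2\ell\,c(\eps)+\frac C2\int_{a_0}^{a_2}c(\bar v)\le\frac C2\,\tau .
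\]
This is \eqref{goal} in the regular case.

\subsection{The exceptional case}

Here $W=a_1\le\ell$, $\tau=\ell c(\eps)$ and $\mu(\eps)>\mu(S_0)/2$. We now use the barriers $H_s=s+\Psi_\ell/\ell$, for $s\ge\eps$. By Lemma \ref{average}, $\E_xH_s(A)\le s$ for all $x$. On $[0,\ell]$ we have $H_s\ge s+\Phi/\ell\ge g$. On $[\ell,\infty)$, the function $H_s$ is non-decreasing, because $\Psi_\ell'(a)=S_0-v(a-\ell)\ge0$. Finally, $H_s\ge S_0$ on $[2\ell,\infty)$.

Let $w\ge0$ and $M(w)>s$. By \eqref{rep}, there is $b\ge0$ with $u(w-b)>H_s(b)$, and necessarily $b<2\ell$.

Suppose that $b\le w$. Then $\mu(H_s(b))<\mu(S_0)/2$ by \eqref{band}. Both alternatives of Lemma \ref{dip} give $\mu(g(\ell))\ge\mu(S_0)/2$, so $b<\ell$. The second alternative is excluded at $b$, so \eqref{first} holds there. As before, the concavity of $\ln\mu$ yields \eqref{level} and \eqref{short} at this $b$.

We can therefore construct $w_j,s_j,b_j$, for $0\le j\le n$, by the same rule \eqref{double}. Since $M>s_j$ on $[w_j-b_j,w_j]$,
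\[
\int_0^wc(M)\le\sum_{j=0}^nb_jc(s_j)
\le\sum_{j<n}2\ell\big(c(s_j)-c(s_{j+1})\big)+2\ell\,c(s_n)=2\tau .
\]
This proves \eqref{goal} and completes the proof of Theorem \ref{main}.\qed

\begin{remark}\label{robust}\rm
Uncertainty on the kinetics and on the measurements was left for future work in \cite{GHRR}. Suppose that one only has an estimate $\hat\mu(w)$ of $\mu(M(w))$, correct within a factor $\kappa\ge1$. Take
\[
Q(w)=\frac{V_r}{2\kappa}\,\inf_{w'\le w}\hat\mu(w').
\]
By Lemma \ref{basic}, this control is admissible and satisfies \eqref{band} with $\theta=1/(2\kappa^2)$. Hence $T(u)\le C\kappa^2T^\star$.

One can even do without $\mu$. Denote by $S_r(Q)$ the output concentration at flow rate $Q$. Start from a rate $Q_1$ with $2Q_1\le V_r\mu(S_0)\le4Q_1$, after measuring $S_r(2Q_1)$. Then halve the current rate $Q$ whenever $M$ falls below $S_r(2Q)$, a value which was read at the previous stage. This rule satisfies \eqref{band} with $\theta=1/4$, so $T(u)\le9\,T^\star$.
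\end{remark}

\begin{remark}\rm
Suppose only that $S_0\le S(\cdot,0)\le S_0'$, with controls bounded by $S_0'$, and that $R\ge2$. Put $\Lambda=(S_0'-\eps)/(S_0-\eps)$. For any control satisfying \eqref{band}, the bound of Theorem \ref{main} then holds with $C$ replaced by $C(1+\Lambda/R)$, which tends to $C$ as $\eps\to0$.

Indeed, $\min(u^*,S_0)$ reaches the target from the uniform state $S_0$. Build $\bar v$ and $\Phi$ from this control, and then replace $W$ by the measure of $\{\bar v<S_0\}$. The case is regular, and the right-hand side of \eqref{split} is at most $\tau$. With $u=M=S_0'$ on $(-\infty,0)$, inequality \eqref{stop} remains true. So do Lemma \ref{back}, inequality \eqref{sum} and the pointwise bound of Lemma \ref{key}. Now $h_j<S_0'$, so $\Delta$ vanishes beyond $a_2+\Lambda\ell$. Hence
\[
\int_0^wc(M)\le\frac C2\big(\tau+\Lambda\ell\,c(S_0)\big)\le\frac C2\Big(1+\frac\Lambda R\Big)\tau .
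\]
The feedback \eqref{fb} is admissible at least when $\mu(S_0')\le2\mu(S_0)$, since then $u(0)\le S_0$.
\end{remark}

\section{Consideration of natural currents}

Wind, inertia and molecular diffusion create exchanges that are not proportional to $Q$. The backward motion of a particle is then an inhomogeneous Markov process, which depends on the control. We retain only the following properties.

\medskip
\noindent{\bf Assumption A3.} For each control and each $(x,w)$, there is a random age $A>0$, whose law may depend on $x$, $w$ and the control, such that \eqref{rep} and \eqref{stop} hold. Moreover, the measure $\int_\Omega\P_x(A\in da)\,dx$ has a density $\pi\le1$ on $[0,w]$, where $dx$ is the volume measure, of total mass $V$.

\medskip
The last condition says that a released volume of water never occupies a larger volume in the resource. Under A2 or A3, define the \emph{effective volume}
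\[
V_e=\sup\E_x\min(A,w),
\]
the supremum being taken over $x$, $w$ and the controls. Under A2, it is simply $\sup_x\E_xA$. For compartments in series, $V_e=V$.

\begin{theorem}\label{age}
Assume A1, and either A2 or A3, with a uniform initial concentration $S_0$.\\
a. Every control satisfying \eqref{fb} has
\[
T(u)\le\frac{4V_e}{V_r}\left(\frac1{\mu(S_0)}+\int_\eps^{S_0}\frac{ds}{s\,\mu(s)}\right).
\]
b. If $\mu(S_0)\ge2\mu(\eps)$, then $T^\star\ge V_e/(V_r\mu(\eps))$ under A2, and $T^\star\ge V/(V_r\mu(\eps))$ under A3.
\end{theorem}

{\em Proof.}
a. The proof of Lemma \ref{basic}.a used only \eqref{stop}, so $u\le M/2$ and $M$ is non-increasing. Put $\Theta(w)=\int_0^wdw'/M(w')$, and note that $\Theta(w)M(w)\le w$. Divide \eqref{stop} by $M(w-b)$ and integrate over $b\in(0,w)$:
\[
\Theta(w)S(x,w)\le\E_x[u(w-A)\Theta(w-A);A\le w]+\E_x\min(A,w)
\le\frac12\sup_{[0,w]}\Theta M+V_e .
\]
It follows that $\Theta M\le2V_e$. In particular, the integral of $1/M$ over $\{w\ge0:M(w)>s\}$ is at most $2V_e/s$.

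The function $\psi(s)=s\,c(s)$ is non-decreasing by A1. Let $M(w)>\eps$. Writing $c(M)=\big(\psi(\eps)+\int_\eps^M\psi'\big)/M$ and using Fubini's theorem, we get
\[
\int_0^wc(M)\le2V_e\left(c(\eps)+\int_\eps^{S_0}\frac{\psi'(s)}s\,ds\right)
=2V_e\left(c(S_0)+\int_\eps^{S_0}\frac{c(s)}s\,ds\right).
\]
The bound follows, since $V_rt(w)=2\int_0^wc(M)$.

b. Take $u^*$, $W$, $\tau$, $v$ and $R$ as in Section 3. Under A2 the case is regular, and $\Phi(\E_xA)\le\E_x\Phi(A)\le0$. Hence $\E_xA\le a_0\le\ell\le\mu(\eps)\tau$ for all $x$.

Under A3, Jensen's inequality gives $\E_x\mu(v(A))\le\mu(\eps)$. Integrating over $\Omega$, with $\Pi=\int_0^W\pi\le V$, we find
\[
\int_0^W\frac{\mu(v)}{\mu(\eps)}\,\pi\le V-R(V-\Pi).
\]
Since $\pi\le1$ and $\mu(\eps)c(v)\ge2-\mu(v)/\mu(\eps)$, we conclude that $\mu(\eps)\tau\ge2\Pi-V+R(V-\Pi)\ge V$.\qed

\medskip
For the usual growth functions, the bound in a takes the following values.
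\begin{center}
\begin{tabular}{c|c}
linear & Monod\\ \hline
&\\[-2mm]
$\displaystyle\frac{4V_e}{V_r\,\mu(\eps)}$ &
$\displaystyle\frac{4V_e}{V_r}\left(\frac1{\mu(\eps)}+\frac{\ln(S_0/\eps)}{\mu_{\max}}\right)$
\end{tabular}
\end{center}

\begin{remark}\label{mixed}\rm
For a pump-driven resource, a linear law and $\eps\le S_0/2$, Theorem \ref{age} gives
\[
1\le\frac{V_r\,\mu(\eps)\,T^\star}{V_e}\le4 .
\]
Plug flow attains the value $1$, with $u\equiv\eps$. For perfect mixing, the optimal law $u=M/2$ of \cite{GHRR} gives the value $4(1-\eps/S_0)$. So, at equal effective volume, perfect mixing is the slowest case in the limit $\eps/S_0\to0$. A comparison of this kind was observed in \cite[Remark 1]{GHRR} for two compartments and constant controls.
\end{remark}

\section{Comparison with other strategies}

Consider a law $u=f(M)$, with $0<f(s)\le s$, and put $\sigma_0=S_0$ and $\sigma_{k+1}=f(\sigma_k)$. In plug flow, one has $M=\sigma_k$ and $u=\sigma_{k+1}$ on $[kV,(k+1)V)$. The constant control $u\equiv\eps$ shows that $T^\star\le Vc(\eps)/V_r$.

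\begin{proposition}\label{four}
Under Assumption A1, suppose that $f$ does not depend on $\eps$, and that in plug flow $T(u)\le C'T^\star$ for all $\eps\in(0,S_0)$. Then $C'\ge4$.
\end{proposition}

{\em Proof.}
This is the classical argument for online bidding (see \cite{CKNY}). Put $Z_n=\sum_{k=1}^nc(\sigma_k)$. For $\eps<\sigma_n$ we have $T(u)\ge VZ_{n+1}/V_r$. Letting $\eps$ increase to $\sigma_n$ gives $Z_{n+1}\le C'(Z_n-Z_{n-1})$. For $n\ge2$, the ratios $r_n=Z_n/Z_{n-1}>1$ therefore satisfy
\[
r_{n+1}\le C'(1-1/r_n)\le C'r_n/4 .
\]
If $C'<4$, they tend to $0$, which is impossible.\qed

\medskip
The constant of Theorem \ref{main} for the feedback \eqref{fb} is thus exact for linear and Monod laws. The next result concerns the form of the feedback, the measurement of $M$, and Assumption A2.

\begin{proposition}\label{others}
The ratio $T(u)/T^\star$ has no bound that is uniform over resources, initial concentrations and thresholds in each of the following situations.\\
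a. The law is Monod, A2 holds, and the optimal homogeneous feedback $f(s)=\sqrt{K^2+Ks}-K$ of \cite{GHRR} is applied to $M$.\\
b. The law is linear, A2 holds, and an admissible control is determined by $\eps$ and the history of $S_{in}$ alone.\\
c. Only A1 and A3 are assumed, and $u=f(M)$ with $f$ non-decreasing and independent of $\eps$ and of the resource.
\end{proposition}

{\em Proof.}
a. Take plug flow and $\eps=K<S_0$. Since $1+\sigma_k/K=(1+S_0/K)^{2^{-k}}$, the volume $V$ must be pumped at least $\log_2\log_2(1+S_0/K)$ times. Each pass lasts at least $V/(V_r\mu_{\max})$, whereas $T^\star\le2V/(V_r\mu_{\max})$. Let $S_0\to\infty$.

b. Take a mixed volume containing the intake, and a bay of negligible volume:
\[
\frac{dS_1}{dw}=\frac{u-S_1}V,\qquad\frac{dS_2}{dw}=\frac{S_1-S_2}\lambda .
\]
The signal $S_{in}=S_1$ does not depend on $\lambda$, so neither does the control. If $S_1$ never reaches $\eps$, the ratio is infinite. Otherwise let $S_1(w_1)\le\eps$. Admissibility makes $S_1$ non-increasing and forces $u\le\eps$ after $w_1$. Since $S_2\ge S_0e^{-w/\lambda}$,
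\[
V_rT(u)\ge\big(\lambda\ln(S_0/\eps)-w_1\big)c(\eps).
\]
Theorem \ref{age} gives $V_rT^\star\le4(V+\lambda)c(\eps)$. As $\lambda\to\infty$, the lower limit of the ratio is at least $\frac14\ln(S_0/\eps)$, which is unbounded.

c. Add to the plug flow a side channel of negligible volume, which the treated water crosses in a fixed \emph{time} $\delta$. By induction, $M\ge\sigma_k$ during the time interval $[k\delta,(k+1)\delta)$. So $T(u)\ge(n+1)\delta$ when $\eps<\sigma_n$. The control $u\equiv\eps$ gives $T^\star\le\max(\delta,Vc(\eps)/V_r)$. For large $\delta$ the ratio is at least $n+1$, and $n$ is arbitrary.\qed

\section{Discussion and numerical example}

For a uniformly polluted resource, the results suggest the following rules.

\noindent
1. When the pump drives the circulation, the flow rate can be chosen without a hydrodynamic model. For Monod kinetics, a perfect model and an exact optimization can divide the time of \eqref{fb} by at most four (Theorem \ref{main}).

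\noindent
2. In that case, a rough knowledge of the kinetics is enough. It can also be replaced by readings of the reactor output (Remark \ref{robust}).

\noindent
3. The most polluted zones should be monitored. Cleaning the intake area too early starves the reactor, which then cannot sustain the flow needed to flush the rest (Proposition \ref{others}.b).

\noindent
4. The reactor should be sized with the effective volume $V_e$ rather than with $V$ (Theorem \ref{age} and Remark \ref{mixed}).

\medskip
As an illustration, take the data of \cite{GHRR}: the Monod law with $\mu_{\max}=1\,s^{-1}$, $K=S_0=1\,mol.m^{-3}$, $V=1000\,m^3$, $V_r=1\,m^3$ and $\eps=0.01\,mol.m^{-3}$. For perfect mixing, both times are explicit:
\[
T^\star=10^3\int_{0.01}^1\frac{ds}{(\sqrt{1+s}-1)^2}\approx4.050\times10^5\,s,\qquad
T(u)=10^3\int_{0.01}^1\frac{2(s+2)}{s^2}\,ds\approx4.052\times10^5\,s .
\]
Now divide the same volume into any number of compartments in series, of any sizes. By Theorem \ref{age}, the feedback \eqref{fb} needs at most $4.23\times10^5\,s$, and no control needs less than $1.01\times10^5\,s$.

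We have not determined the best constant over all concave laws; it lies between $4$ and $9/2$. All the results concern the quasi-steady-state model, and the transient dynamics of the reactor are not treated.

\end{document}
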